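# Dimension-dependent Limits of Adaptive Global Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Adam converges at SGD's $1/\sqrt T$ rate, but its guarantee loses a factor $\kappa=G/\epsilon\ge1$, where $G$ bounds the stochastic gradients. AvaGrad rescales each step by a scalar computed from past gradients. We determine how much such a scalar can gain on smooth non-convex problems. We consider momentum-free updates with fixed $\beta_2\in(0,1)$, and all deterministic rules whose global learning rates are positive and at most $T^{1/5}$ in normalized units. In each dimension $d\ge2$ and for large $T$, the best worst-case squared gradient norm has order $\kappa^{1-2^{1-d}}/\sqrt T$. It is attained by a product of powers of the sorted parameter-wise learning rates. For tuned Delayed Adam ($d\ge2$) and tuned AvaGrad ($d\ge3$), the order is $\kappa/\sqrt{T(1+\log\kappa)}$. The bounds match up to constants depending on $d$ and $\beta_2$.

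## 1 Introduction

Adaptive gradient methods assign each parameter its own learning rate, and a constant $\epsilon$ limits how far apart these rates can be. With gradients bounded by $G$, they can differ by a factor of about $\kappa=G/\epsilon$. Since $\epsilon=10^{-8}$ is a common default, the dependence of a guarantee on $\kappa$ can matter as much as its dependence on the number of steps.

Savarese et al. (2019) showed that Adam converges at rate $O(1/\sqrt T)$ once its parameter-wise rates are delayed by one step. Their bound is linear in $\kappa$. It also allows the global learning rate to depend on past gradients, and they used this freedom to derive AvaGrad. In one dimension, AvaGrad removes $\kappa$ entirely. In higher dimensions its guarantee is again linear in $\kappa$.

This leaves open whether the loss comes from the analysis, from AvaGrad's particular normalization, or from using a single scalar at all. We answer this in the setting of their main theorem, which has no momentum and assumes smoothness of the expected loss only. We fix $\beta_2$, take $T$ large, and let constants depend on $d$ and $\beta_2$.

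- **Delayed Adam and AvaGrad.** Section 4 shows that their guarantees can be improved by a factor $\sqrt{1+\log\kappa}$ and no more, even with non-increasing schedules. The hard problems need only two dimensions for Delayed Adam and three for AvaGrad.

- **Other global learning rates.** Section 4 also shows that every deterministic rule based on past gradients loses a factor $\kappa^{1-2^{1-d}}$ when $d\ge2$. We require only that its rates be positive and grow no faster than $T^{1/5}$. Tuned rates decay like $T^{-1/2}$.

- **SortGrad.** Section 5 gives a rule that attains this bound, using no state beyond that of Delayed Adam.

The optimal exponents of $\kappa$ in dimensions $2,3,4,\dots$ are therefore $\frac12,\frac34,\frac78,\dots$. AvaGrad is polynomially suboptimal in each fixed dimension $d\ge3$. However, the polynomial gain disappears once $d$ reaches about $\log_2\log\kappa$.

## 2 Preliminaries

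### 2.1 Notation

Operations on vectors are element-wise, $\odot$ is the element-wise product, and $\|\cdot\|$ is the $\ell_2$-norm. In $w_{t,i}$, the first index is the iteration and the second is the coordinate. We write $\beta$ for $\beta_2$.

For $u\in(0,1]^k$ with sorted entries $u_{(1)}\le\dots\le u_{(k)}$, let

$$b(u)=\prod_{j=1}^k u_{(j)}^{\,2^{1-j}}=u_{(1)}\,u_{(2)}^{1/2}\,u_{(3)}^{1/4}\cdots .$$

By the rearrangement inequality, listing the entries in any other order gives an upper bound on $b(u)$.

### 2.2 Stochastic Non-Convex Optimization

A *problem* is a distribution over differentiable functions $f_s:\mathbb R^d\to\mathbb R$ with $\|\nabla f_s\|_\infty\le G$. Its objective $f=\mathbb E f_s$ has an $M$-Lipschitz gradient and satisfies $f(0)-\inf f\le D$.

Fix $\beta\in(0,1)$ and $0<\epsilon\le G$. Starting from $w_1=v_0=0$, we draw independent samples $s_t$, set $g_t=\nabla f_{s_t}(w_t)$, and update

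$$\eta_t=\frac1{\sqrt{v_{t-1}}+\epsilon},\qquad w_{t+1}=w_t-\alpha_t\,\eta_t\odot g_t,\qquad v_t=\beta v_{t-1}+(1-\beta)g_t^2. \tag{1}$$

A *rule* chooses the global learning rate $\alpha_t$ as a deterministic function of $g_1,\dots,g_{t-1}$, subject to

$$0<\alpha_t\le (G/M)\,T^{1/5}. \tag{2}$$

It may know $T,d,\beta,\epsilon,M,D,G$. After the run it selects a distribution $\mathcal P$ over $\{1,\dots,T\}$. Its *error* is $\mathbb E\|\nabla f(w_t)\|^2$, with the expectation taken over the samples and $t\sim\mathcal P$. Given a base schedule $\gamma_t$, Delayed Adam uses $\alpha_t=\gamma_t$ and AvaGrad uses $\alpha_t=\gamma_t\sqrt d/\|\eta_t\|$.

We set

$$\kappa=G/\epsilon,\qquad \lambda=1+\log\kappa,\qquad R_T=G\sqrt{MD/T}.$$

In fixed dimension, $R_T$ is the order of SGD's standard guarantee. We also use $u_{t,i}=\max(\sqrt{v_{t-1,i}},\epsilon)/G\in[1/\kappa,1]$, which satisfies

$$\frac1{2u_{t,i}}\le G\,\eta_{t,i}\le\frac1{u_{t,i}}. \tag{3}$$

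"For large $T$" means beyond a threshold that depends on $d,\beta,\epsilon,M,D,G$, but not on the rule.

## 3 Related Work

Making the parameter-wise rates independent of the current sample was studied by Li & Orabona (2019) for AdaGrad and by Zhou et al. (2019) for Adam. For update (1), the analysis of Savarese et al. (2019) gives error $O(\sqrt d\,\kappa R_T)$. ADOPT (Taniguchi et al., 2024) combines the delay with momentum, and its unclipped version also has a guarantee polynomial in $1/\epsilon$. Without the delay, Défossez et al. (2022) obtain a logarithmic dependence on $1/\epsilon$, but their bound vanishes only if $\beta_2\to1$.

The closest lower bound is that of Drori & Shamir (2020), who prove $\Omega(1/\sqrt T)$ for SGD with a broad class of adaptive steps, in dimension $T$. Their objective decreases linearly along one coordinate while noise raises it along others, and we borrow this design. They use a fresh coordinate at every step, whereas we must reuse a fixed number of coordinates.

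Crawshaw & Liu (2025) also inject noise into one coordinate per step, to obtain lower bounds for decorrelated AdaGrad under relaxed smoothness. Kim & Fan (2026) treat undelayed Adam with arbitrary predictable scalar hyperparameters, under heavy-tailed noise and in dimension growing with $T$. Like them, we make the objective bounded below by composing it with a scalar function. None of these bounds determines the dependence of (1) on $\epsilon$ in fixed dimension.

To reuse coordinates we rely on an effect known in physics: position-dependent noise can drive a particle up a tilted periodic potential (Büttiker, 1987; Landauer, 1988). Exponents built from $2-2^{1-k}$ also arise, through a similar recursion, in batched bandits (Gao et al., 2019).

## 4 Limits of Global Learning Rates

We begin with the two existing methods.

**Theorem 1.** *Consider Delayed Adam with $d\ge2$ or AvaGrad with $d\ge3$. There are $c,C>0$, depending only on $d$ and $\beta$, such that for large $T$:*

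1. *Some constant base rate and choice of $\mathcal P$ give error at most $C\kappa R_T/\sqrt\lambda$ on every problem.*
2. *For every non-increasing base schedule under which (2) holds, there is a problem on which, with probability at least $1/2$,*
$$\min_{t\le T}\|\nabla f(w_t)\|^2\ge c\,\kappa R_T/\sqrt\lambda .$$

*Proof.* See Appendix B, which uses the construction of Appendix A. In the region that matters, the objective is $h(x)-ry$, where $h$ is a rising sawtooth. Persistent noise keeps the learning rate of $y$ small. Noise in $x$ arrives only once its second-moment estimate has decayed to $\epsilon^2$, which takes about $\lambda$ steps. These kicks carry $x$ up the sawtooth and offset the progress in $y$. ∎

A rule could respond by stepping cautiously while $x$ has a large learning rate, and boldly just after a kick has lowered it. With several such coordinates, safe moments become rarer. The next result limits every response.

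**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le m\le d-1$ and let $T$ be large. For every rule there is a problem on which, with probability at least $1/2$,*

$$\min_{t\le T}\|\nabla f(w_t)\|^2\ \ge\ \frac{c\,(1-\beta)}{m^2\,2^{m/2}}\ \kappa^{1-2^{-m}}R_T .$$

*Proof.* See Appendix C. We use $m$ sawtooth coordinates and kick the one with the largest learning rate. The kick probability is high enough to penalize large steps, yet low enough that the coordinates are rarely all damped at once. ∎

Taking $m=d-1$ gives the exponent $1-2^{1-d}$. If $d\ge2+\lfloor\log_2\lambda\rfloor$, we may take $m=1+\lfloor\log_2\lambda\rfloor$. Then $\kappa^{2^{-m}}\le e$, so every rule has worst-case error

$$\Omega\!\left(\frac{(1-\beta)\,\kappa R_T}{\sqrt\lambda\,(1+\log\lambda)^2}\right).$$

For $\kappa=10^8$, the condition is $d\ge6$.

Both lower bounds concern the best iterate, so they hold for every $\mathcal P$. The objective $f$ does not depend on the rule. The sample functions $f_s$ do, and they are not uniformly smooth, which the model permits.

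## 5 SortGrad: A Global Learning Rate with the Optimal Exponent

An informal calculation suggests how to match Theorem 2. Suppose $j$ entries of $u_t$ equal $1/\kappa$ and the rest are near $1$, and we take $b_j$ times SGD's step. A large gradient in one of those $j$ coordinates costs about $b_j^2\kappa^2$. It also damps that coordinate, so the next step can have size $b_{j-1}$. That step repays the cost if $b_j^2\kappa^2\le b_{j-1}$. Starting from $b_0=1$, this gives

$$b_j=\kappa^{-(1+1/2+\dots+2^{1-j})},$$

which is the value of $b(u_t)$. We call the resulting method SortGrad.

> **Algorithm 1: SortGrad**
>
> **Input:** $\gamma,\epsilon,G>0$ and $\beta\in(0,1)$. Set $w_1=v_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $u_t=\max(\sqrt{v_{t-1}},\epsilon)/G$ and $\alpha_t=\gamma\, b(u_t)$.
> 2. Draw $s_t$ and compute $g_t=\nabla f_{s_t}(w_t)$.
> 3. Update $w_{t+1}$ and $v_t$ by (1).

**Theorem 3.** *Let $d\ge2$, $\theta=1-2^{1-d}$, $B=d/(\beta(1-\beta))$ and $\gamma=\kappa^\theta\sqrt{D/(MBT)}$. For large $T$, SortGrad satisfies (2). With the distribution $\mathcal P$ of Lemma 3, its error on every problem is at most*

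$$4\sqrt B\,\kappa^{\theta}R_T .$$

*Proof.* See Appendix D. On every sample path, the squared length of step $t$ is at most $\gamma B\alpha_{t+1}$. The smoothness cost of each step can therefore be charged to the following one. ∎

Together, Theorems 2 and 3 show that for $d\ge2$ and large $T$,

$$\inf_{\text{rules}}\ \sup_{\text{problems}}\ \mathbb E\|\nabla f(w_t)\|^2=\Theta_{d,\beta}\!\left(\Big(\frac G\epsilon\Big)^{1-2^{1-d}}\sqrt{\frac{MDG^2}{T}}\right).$$

The main theorem of Savarese et al. assumes that the normalizing constant of $\mathcal P$ is independent of each sample. Our upper bounds need no such assumption, because a stopping time makes that constant deterministic.

## 6 Conclusion

For momentum-free Delayed Adam, an adaptive global learning rate obeying (2) can lower the exponent of $G/\epsilon$ from $1$ to $1-2^{1-d}$, and no further. AvaGrad does not achieve this when $d\ge3$. For models with many parameters, no such rule gains a power of $G/\epsilon$ in the worst case.

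We have not matched the constants in $d$ and $\beta$, or determined AvaGrad's exact rate for $d=2$. Momentum, uniformly smooth sample functions, and learning rates that violate (2) are also outside our results.

# Appendix

Replacing $f_s(w)$ by $(M/G^2)f_s(Gw/M)$ turns $(\epsilon,\alpha_t,D)$ into $(\epsilon/G,\ M\alpha_t/G,\ MD/G^2)$ and divides gradients by $G$. We therefore assume $M=G=1$, so that $\kappa=1/\epsilon$ and $1/2\le\eta_{t,i}\le1/\epsilon$. The operators $\mathbb E_t$ and $\operatorname{Var}_t$ condition on $g_1,\dots,g_{t-1}$.

## A The Hard Problem

We first define an objective and a history-dependent noise process. Appendix A.4 realizes this process with independent samples.

### A.1 The objective

Fix $1\le m\le d-1$ and write $w=(x_1,\dots,x_m,y,\dots)$. Any remaining coordinates are unused and receive zero gradient. The following constants do not depend on $T$:

$$n=\Big\lceil\frac{\log(4/\epsilon^2)}{\log(1/\beta)}\Big\rceil,\qquad K=256m,\qquad N=\Big\lceil\frac{128m(n+2/\epsilon)}\epsilon\Big\rceil,$$

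$$c_0=\frac{1-\beta}{2^{m+2}},\qquad a=\min\Big\{\frac{D\epsilon^2}{24},\ \frac{c_0\epsilon^3}{160m},\ \frac{\epsilon}{640n}\Big\}.$$

The target gradient size $r$ will be a constant multiple of $T^{-1/4}$, chosen in Appendices B and C. Define $\sigma>0$ and three further quantities by

$$\sigma^2=\frac{8\epsilon r^2}{\sqrt{1-\beta}},\qquad \mu=\frac{4m\sigma}\epsilon,\qquad \omega=4K\sigma,\qquad \ell=10K\omega .$$

Let $L$ be the least multiple of $\ell$ that is at least $8N\sigma T^{1/5}$, and let $\Lambda=3NL$. All of $r,\sigma,\mu,\omega,\ell,L,\Lambda$ tend to zero as $T\to\infty$. For an absolute constant $C_0$,

$$\frac{\omega^2}{8\ell}=\frac\sigma{20},\qquad \sigma\mu^2\ell=\frac{C_0m^4r^4}{1-\beta}. \tag{4}$$

We use two periodic trapezoidal functions, each interpolated linearly between the stated values:

- $q$ equals $K\sigma$ within distance $2\omega$ of $\ell\mathbb Z$, and $0$ at distance at least $3\omega$.
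- $Q$ equals $N\sigma$ within distance $L/2$ of $\Lambda\mathbb Z$, and $0$ at distance at least $L$.

Each is $\frac14$-Lipschitz and has mean $\sigma/2$. Define $h(0)=0$ and $h'=2\sigma-q-Q$. Then $|h(x)-\sigma x|\le\sigma\Lambda$, and

$$h'\le\begin{cases}2\sigma&\text{everywhere},\\ -K\sigma/2&\text{within }2\omega\text{ of }\ell\mathbb Z,\\ -N\sigma/2&\text{within }L/2\text{ of }\Lambda\mathbb Z.\end{cases} \tag{5}$$

Set

$$F(w)=\sum_{i=1}^m h(x_i)-ry,\qquad f=\varphi\circ F,$$

where $\varphi(z)=z$ for $z\ge-D/2$, and $\varphi'(z)=\max(0,2+2z/D)$ for $z\le-D/2$. Then $f(0)-\inf f\le 3D/4$. The Lipschitz constant of $\nabla f$ is at most $\frac12+\frac2D\sup\|\nabla F\|^2$. For large $T$ this is at most $1$, and also

$$\|\nabla F\|_\infty\le\epsilon/4,\qquad r\le1/8,\qquad 2\Lambda/a\le\epsilon/2 .$$

Wherever $F\ge-D/2$, we have $\nabla f=\nabla F$ and $\|\nabla f\|\ge r$.

### A.2 The noise

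Run the rule with $g_t=\nabla F(w_t)+\xi_t$. Call step $t$ *large* if $\alpha_t>a$, and *small* otherwise.

The $y$-entry of $\xi_t$ is $\pm\rho_t$, with an independent fair sign. Here $\rho_t$ may be any history-dependent number in $[\frac14,\frac12]\cdot\min(1,a/\alpha_t)$. The $x$-entries depend on the type of step.

**Large steps.** If $x_{t,1}$ is within $L/2$ of $\Lambda\mathbb Z$, there is no $x$-noise. Otherwise we *round*: noise in $x_1$ sends it to one of the two points of $\Lambda\mathbb Z$ around its noise-free destination, with probabilities that preserve the mean. This needs noise of size at most $2\Lambda/a\le\epsilon/2$.

**Slides.** Suppose a step is small, no slide is running, and some $x_{t,i}$ is within $\omega$ of a point $z\in\ell\mathbb Z$. A *slide* then starts at this step, on the least such $i$. There is no $x$-noise during a slide, so $x_i$ increases by (5). The slide is *completed* when $x_i$ exceeds $z+2\omega$, and *interrupted* if a large step comes first.

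**Free steps.** All other small steps are *free*. At a free step, every $x_{t,i}$ is farther than $\omega$ from $\ell\mathbb Z$. A *policy* selects an index $i\le m$ and a probability $p_t$ from the history. With probability $p_t$, coordinate $i$ receives a *kick*, meaning noise $\pm J_t/(\alpha_t\eta_{t,i})$ with a fair sign, where

$$J_t=\min(\alpha_t\eta_{t,i}/2,\ \omega).$$

In all cases $\xi_t$ has conditional mean zero, at most two nonzero entries, and $\|\xi_t\|_\infty\le1/2$. For $i\le m$, we have $|g_{t,i}|\le3\epsilon/4$ unless $i$ is kicked. Since $\beta^n\le\epsilon^2/4$,

$$u_{t,i}=\epsilon\quad\text{if coordinate } i\le m\text{ was not kicked in the previous } n\text{ steps.} \tag{6}$$

**Proposition 1.** *Let $T$ be large. Suppose that under some policy, for every choice of the $\rho_t$, there is a random variable $S\ge0$ with $\mathbb ES\le D/(32\sigma)$ and*

$$\sum_{k\le t,\ k\text{ free}}\Big(2\mu\alpha_k-\frac{p_kJ_k^2}{8\ell}\Big)\le S\qquad\text{for all }t\le T. \tag{7}$$

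*Then there is a problem on which $\min_{t\le T}\|\nabla f(w_t)\|\ge r$ with probability at least $1/2$.*

The next two subsections prove this proposition.

### A.3 A potential function

Let $\psi$ be $\ell$-periodic with $\psi(x)=(x-\ell/2)^2/(4\ell)$ on $[0,\ell]$. Define

$$V(x)=x+\psi(x)+\tfrac14\max\{0,\ L-\operatorname{dist}(x,\Lambda\mathbb Z)\},\qquad \Phi_t=\sum_{i=1}^mV(x_{t,i})-\frac r\sigma\,y_t .$$

The function $V$ is continuous, with slopes in $[\frac12,\frac32]$. Between consecutive points of $\ell\mathbb Z$ it is quadratic, with $V''=1/(2\ell)$. Moreover $0\le V(x)-x\le L$, and $V(x)-x$ is maximal on $\Lambda\mathbb Z$.

Define the *gain* of step $t$ by

$$\Gamma_t=\begin{cases}N\sigma\alpha_t/8&\text{large step without rounding},\\ L/8&\text{large step with rounding},\\ (x_{t+1,i}-x_{t,i})/2&\text{slide on }i,\\ p_tJ_t^2/(4\ell)&\text{free step}.\end{cases}$$

The gain is nonnegative and determined by the past. By (2), every large step has $\Gamma_t\ge N\sigma\alpha_t/8$. Let $\mu_t=\mu$ if $t>1$ and step $t-1$ is small, and $\mu_t=\mu/\epsilon$ otherwise.

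**Lemma 1.** *Let $\nu=a/(\epsilon^2\sigma)$. For large $T$,*

$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge\Gamma_t-\mu_t\alpha_t,\qquad \operatorname{Var}_t\Phi_{t+1}\le\nu\,(\Gamma_t/2+\mu_t\alpha_t).$$

*Proof.* Write the update of an $x$-coordinate as $x\mapsto x+\delta+e$, where $\delta=-\alpha_t\eta_{t,i}h'(x)$ and $e$ is the displacement due to noise. By (5), $\delta\ge-2\sigma\alpha_t/\epsilon$. Hence

$$V(x+\delta+e)\ge V(x+e)-3\sigma\alpha_t/\epsilon .$$

A noiseless coordinate therefore loses at most $3\sigma\alpha_t/\epsilon$. The coordinate singled out by the step gains at least $\Gamma_t-3\sigma\alpha_t/\epsilon$ in expectation:

- At a free step, $V$ is quadratic on $[x-J_t,x+J_t]$, so $\mathbb E_tV(x+e)=V(x)+\Gamma_t$.
- In a slide, $V$ increases by at least $\delta/2=\Gamma_t$.
- At a large step without rounding, $\delta\ge N\sigma\alpha_t/4$, so $V$ increases by at least $\Gamma_t$.
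- With rounding, $V(x)-x$ starts at least $L/8$ below its maximum and ends at that maximum. The expected increase of $V$ is at least $\delta+L/8$.

The $y$-term decreases in expectation by

$$\frac{r^2}\sigma\,\alpha_t\eta_{t,y}=\frac{\sqrt{1-\beta}\;\sigma\alpha_t\eta_{t,y}}{8\epsilon}.$$

This is always at most $\sigma\alpha_t/\epsilon^2$. After a small step, $|g_{t-1,y}|\ge1/8$, so $\eta_{t,y}\le8/\sqrt{1-\beta}$ and the decrease is at most $\sigma\alpha_t/\epsilon$. Summing over coordinates proves the first claim.

The $x$-noise and $y$-noise are conditionally independent. The $y$-term has variance at most $a\alpha_t/(32\epsilon^3)\le\nu\mu\alpha_t$. A free step adds variance at most $\frac94p_tJ_t^2=9\ell\,\Gamma_t$. Rounding adds at most $\Lambda^2/4=6N\Lambda\,\Gamma_t$. Both are at most $\nu\Gamma_t/2$ for large $T$, since $\nu\to\infty$. ∎

**Lemma 2.** *Under (7), for every $t\le T$,*

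$$\sum_{k\le t}\big(2\mu_k\alpha_k-\Gamma_k/2\big)\le S+2\mu a\,(n+1/\epsilon).$$

*Proof.* Regard $2\mu_k\alpha_k$ as a cost and $\Gamma_k/2$ as income. A small step costs $2\mu\alpha_k$, plus a surcharge of at most $2\mu a/\epsilon$ if it is the first step or follows a large one. Apart from surcharges, free steps are covered by (7).

In a slide, split each step's income into two halves of size $\Gamma_k/4$. After the first $n$ steps of the slide, (3), (5) and (6) give

$$\Gamma_k/4\ge K\sigma\alpha_k/(32\epsilon)=2\mu\alpha_k,$$

so the first half pays for the step. The first $n$ steps cost at most $2\mu na$, apart from a surcharge. In a completed slide the coordinate advances by more than $\omega$. The second halves then total at least $\omega/8=128m\sigma\ge2\mu na$, which pays for those steps.

A large step has $\alpha_k>a$, and its income is at least

$$N\sigma\alpha_k/16\ge2\mu\alpha_k(n+2/\epsilon).$$

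This covers its own cost, the surcharge on the next step, and the first $n$ steps of any slide it interrupts.

Only the surcharge at step $1$ and the first $n$ steps of a slide still running at time $t$ remain unpaid. ∎

Let $X_t=\sum_{k\le t}(\Phi_{k+1}-\mathbb E_k\Phi_{k+1})$ and $\langle X\rangle_t=\sum_{k\le t}\operatorname{Var}_k\Phi_{k+1}$. Since $\Phi_1\ge0$, the two lemmas give

$$\Phi_{t+1}\ge X_t+\langle X\rangle_t/\nu-S-2\mu a(n+1/\epsilon).$$

The inequality of Dubins & Savage (1965) states that, for a square-integrable martingale starting at zero and any $z,\nu>0$,

$$\Pr\big(\exists t:\ X_t+\langle X\rangle_t/\nu\le-z\big)\le\frac1{1+z/\nu}.$$

Take $z=D/(8\sigma)$. Then $z/\nu=D\epsilon^2/(8a)\ge3$, so this probability is at most $1/4$. Markov's inequality gives $\Pr(S>z)\le1/4$. Finally, $F(w_t)\ge\sigma\Phi_t-m\sigma(\Lambda+L)$. So for large $T$, with probability at least $1/2$,

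$$F(w_t)\ge-D/4-o(1)\ge-D/2\qquad\text{for all }t\le T. \tag{8}$$

### A.4 Realization with independent samples

The rule is deterministic and each $\xi_t$ takes finitely many values, so the possible histories form a finite tree. We build it node by node. At each node, choose $\rho_t$ so that the $y$-coordinates of its children differ from those of all nodes already built. Since $\alpha_t\eta_{t,y}>0$, this excludes only finitely many values. Siblings have different noise vectors, and hence different iterates. The nodes $j$ therefore have pairwise distinct iterates $w^j$.

Let $s$ be uniform on $[0,1]$. For each non-terminal node, let $\xi^j(s)$ have the noise distribution prescribed there. Choose smooth cutoffs $\pi_j:\mathbb R^d\to[0,1]$ with disjoint supports, equal to $1$ near $w^j$, and satisfying

$$\|w-w^j\|\,\|\nabla\pi_j(w)\|\le1/4 .$$

A slowly varying function of $\log\|w-w^j\|$ achieves this. Define

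$$f_s(w)=f(w)+\sum_j\pi_j(w)\,\langle\xi^j(s),\,w-w^j\rangle .$$

Then $\mathbb Ef_s=f$. Since $\|\xi^j\|_\infty\le\frac12$ and $\|\xi^j\|\le1$, we have $\|\nabla f_s\|_\infty\le\frac14+\frac12+\frac14=1$. This is a valid problem, and $\nabla f_s(w^j)=\nabla f(w^j)+\xi^j(s)$.

The run on this problem follows the tree, with the same transition probabilities, as long as $F(w_t)\ge-D/2$. By (8), Proposition 1 follows. ∎

## B Proof of Theorem 1

### B.1 The upper bound

We use the descent argument of Ghadimi & Lan (2013), stopped when a fixed total weight has accumulated.

**Lemma 3.** *Suppose $\zeta_t:=\alpha_t\min_i\eta_{t,i}$ is always at least a constant $\zeta>0$. Let $Z=T\zeta$, and let $\tau\le T$ be the first time that $\sum_{t\le\tau}\zeta_t\ge Z$. Let $\mathcal P$ give mass $\zeta_t/Z$ to each $t<\tau$ and the remaining mass to $\tau$. If $\sum_{t\le\tau}\|w_{t+1}-w_t\|^2\le W$ on every path, the error is at most $(D+W/2)/Z$.*

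*Proof.* Since $\alpha_t$ and $\eta_t$ are determined by the past, smoothness gives

$$\zeta_t\|\nabla f(w_t)\|^2\le\mathbb E_t\big[f(w_t)-f(w_{t+1})+\tfrac12\|w_{t+1}-w_t\|^2\big].$$

The event $\{t\le\tau\}$ is also determined by the past. Multiplying by its indicator and summing yields $\mathbb E\sum_{t\le\tau}\zeta_t\|\nabla f(w_t)\|^2\le D+W/2$. Finally, $\mathcal P(t)\le\zeta_t/Z$ for all $t\le\tau$. ∎

Let $\gamma=\sqrt{D\lambda/T}$. For Delayed Adam, use base rate $\gamma\epsilon$ and put $z_t=\epsilon$. For AvaGrad, use base rate $\gamma$ and put $z_t=\min_iu_{t,i}$. By (3), both methods satisfy $\gamma z_t\le\alpha_t\le2\sqrt d\,\gamma z_t$. Thus (2) holds for large $T$, and $\zeta_t\ge\gamma z_t/2\ge\zeta:=\gamma\epsilon/2$. Also,

$$\|w_{t+1}-w_t\|^2\le4d\gamma^2\sum_i\Big(\frac{z_t\,g_{t,i}}{u_{t,i}}\Big)^2,$$

and each term of the sum is at most $1$.

By the definition of $\tau$, at most $1+T/\lambda$ times $t\le\tau$ have $z_t>\lambda\epsilon$. At any other time, term $i$ is at most $\lambda^2\sqrt\epsilon=O(1/\lambda)$, unless both $u_{t,i}<\sqrt\epsilon$ and $g_{t,i}^2>\sqrt\epsilon$. If this exception occurs for coordinate $i$ at times $t<t'$, then

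$$\beta^{t'-t-1}(1-\beta)\sqrt\epsilon\le v_{t'-1,i}<\epsilon .$$

Together with $t'-t\ge1$, this forces $t'-t\ge c_\beta\lambda$ for some $c_\beta>0$.

For $T\ge\lambda$ we may therefore take $W=O_{d,\beta}(\gamma^2T/\lambda)$. Lemma 3 bounds the error by

$$\frac{2D}{\gamma\epsilon T}+O_{d,\beta}\Big(\frac{\gamma}{\epsilon\lambda}\Big)=O_{d,\beta}\Big(\frac1\epsilon\sqrt{\frac D{\lambda T}}\Big).$$

### B.2 The lower bound

Use Appendix A with $m=1$. For AvaGrad, the $d-2$ unused coordinates give $(d-2)/\epsilon^2\le\|\eta_t\|^2\le d/\epsilon^2$, so $\gamma_t\epsilon\le\alpha_t\le\sqrt3\,\gamma_t\epsilon$. Both methods thus satisfy $\alpha_{t'}\le2\alpha_t$ for $t'\ge t$.

At a free step, take $p_t=1$ if there was no kick in the previous $n$ steps, and $p_t=0$ otherwise. Charge each free step to the latest kick at or before it. The terms $2\mu\alpha_t$ charged to a kick at time $k$ total at most $4(n+1)\mu\alpha_k\le8n\mu\alpha_k$.

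If $J_k=\omega$, then (4) gives $J_k^2/(8\ell)=\sigma/20\ge8n\mu a$, which covers the charge. Otherwise $J_k\ge\alpha_k/(4\epsilon)$ by (3) and (6). The net contribution to (7) is then at most

$$8n\mu\alpha_k-\frac{\alpha_k^2}{128\,\ell\epsilon^2}\le2048\,n^2\mu^2\ell\epsilon^2 .$$

For $T\ge n$ there are at most $2T/n$ kicks, so (7) holds with $S=4096\,n\mu^2\ell\epsilon^2T$. By (4), we have $S\le D/(32\sigma)$ when

$$r^2=\frac c\epsilon\sqrt{\frac{(1-\beta)D}{nT}}$$

for a small absolute constant $c$. Since $n=O_\beta(\lambda)$, Proposition 1 completes the proof. ∎

## C Proof of Theorem 2

Let $\theta=1-2^{-m}$ and $b_t=b(u_{t,1},\dots,u_{t,m})$. The exponents in $b_t$ sum to $2\theta$. At a free step, select an index $i\le m$ minimizing $u_{t,i}$, and set

$$p_t=c_0\,u_{t,i}^2/b_t .$$

Since $u_{t,i}^2\le b_t\le1$, we have $c_0\epsilon^2\le p_t\le c_0$.

We first show that $b_t$ is small on average. Every unkicked coordinate $j\le m$ satisfies

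$$u_{t+1,j}^2\le\beta u_{t,j}^2+(1-\beta)\epsilon^2\le u_{t,j}^2 .$$

Consider a step of any type with no kick. If the largest of $u_{t,1},\dots,u_{t,m}$ is at least $2\epsilon$, its square is multiplied by at most $1-\frac34(1-\beta)$. Keeping the old order of the entries gives

$$b_{t+1}\le\big(1-\tfrac34(1-\beta)\big)^{2^{-m}}b_t\le(1-3c_0)\,b_t .$$

If instead all entries are below $2\epsilon$, then $b_{t+1}\le b_t\le4\epsilon^{2\theta}$. In both cases,

$$b_{t+1}\le(1-3c_0)\,b_t+12c_0\epsilon^{2\theta}.$$

If a kick occurs, move the kicked coordinate from first to last in the order, and bound its entry by $1$. Every other exponent doubles, so $b_{t+1}\le b_t^2/u_{t,i}^2$. This event has probability $p_t$, so it contributes at most $c_0b_t$ to $\mathbb E_tb_{t+1}$. Hence, at every step,

$$\mathbb E_tb_{t+1}\le(1-2c_0)\,b_t+12c_0\epsilon^{2\theta}.$$

As $b_1=\epsilon^{2\theta}$, induction gives $\mathbb Eb_t\le6\epsilon^{2\theta}$ for all $t$.

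We now verify (7). If $J_t=\omega$, then by (4) and the choice of $a$,

$$\frac{p_tJ_t^2}{8\ell}\ge\frac{c_0\epsilon^2\sigma}{20}\ge2\mu a,$$

so the corresponding term is non-positive. Otherwise $J_t\ge\alpha_t/(4u_{t,i})$, and

$$2\mu\alpha_t-\frac{p_tJ_t^2}{8\ell}\le2\mu\alpha_t-\frac{c_0\alpha_t^2}{128\,\ell\, b_t}\le\frac{128\,\mu^2\ell}{c_0}\,b_t .$$

Thus (7) holds with $S=(128\mu^2\ell/c_0)\sum_{t\le T}b_t$. By (4),

$$\sigma\,\mathbb ES\le\frac{768\,C_0\,m^4r^4\,T\epsilon^{2\theta}}{c_0(1-\beta)} .$$

This is at most $D/32$ when

$$r^2=\frac{c\,(1-\beta)}{m^2\,2^{m/2}}\ \epsilon^{-\theta}\sqrt{\frac DT}$$

for a small absolute constant $c$. Proposition 1 proves the claim. ∎

## D Proof of Theorem 3

**Lemma 4.** *Let $u,u'\in(0,1]^d$ satisfy $u'\ge\sqrt\beta\,u$. For every $i$,*

$$b(u)^2\,(u_i'/u_i)^2\le b(u')/\beta .$$

*Proof.* Sort the coordinates by increasing $u'$, and let $j_1,\dots,j_{d-1}$ be this list with $i$ removed. Bounding $b(u)$ with the order $i,j_1,\dots,j_{d-1}$ gives

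$$\frac{b(u)^2}{u_i^2}\le\prod_{k=1}^{d-1}u_{j_k}^{\,2^{1-k}}\le\frac1\beta\prod_{k=1}^{d-1}(u'_{j_k})^{2^{1-k}}.$$

The last step uses that the exponents sum to less than $2$. In $b(u')$, the exponent of $u'_{j_k}$ is at most $2^{1-k}$, and that of $u_i'$ is at most $1$. All entries are at most $1$, so $(u_i')^2$ times the last product is at most $b(u')$. ∎

The update of $v_t$ gives $u_{t+1}\ge\sqrt\beta\,u_t$ and $g_{t,i}^2\le u_{t+1,i}^2/(1-\beta)$. By (3) and Lemma 4,

$$\|w_{t+1}-w_t\|^2\le\frac{\gamma^2}{1-\beta}\sum_{i=1}^d b(u_t)^2\,\frac{u_{t+1,i}^2}{u_{t,i}^2}\le\gamma^2B\,b(u_{t+1}).$$

The first $d-1$ exponents in $b(u_t)$ sum to $2\theta$, and the last is at most $1$. Hence

$$\zeta_t\ge\frac{\gamma\,b(u_t)}{2\max_iu_{t,i}}\ge\frac\gamma2\max\{b(u_t),\ \epsilon^{2\theta}\}.$$

Apply Lemma 3 with $\zeta=\gamma\epsilon^{2\theta}/2$. We have $\sum_{t<\tau}b(u_t)\le2Z/\gamma$ and $b\le1$. For $T\ge2\epsilon^{-2\theta}$ we also have $Z\ge\gamma$, so

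$$\sum_{t\le\tau}\|w_{t+1}-w_t\|^2\le\gamma^2B\,(2Z/\gamma+2)\le4\gamma BZ .$$

The error is therefore at most

$$\frac{2D}{\gamma T\epsilon^{2\theta}}+2\gamma B=4\sqrt B\,\epsilon^{-\theta}\sqrt{\frac DT}.$$

Finally, $0<\alpha_t\le\gamma$, so (2) holds for large $T$. ∎
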